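# Self-organizing maps: short proofs for the stationary states of the Kohonen chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary states, with distinct weights, of Kohonen's one-dimensional algorithm for uniformly distributed inputs. For neighborhood functions $1-\lambda G$ with $G$ fixed and $\lambda$ small, Erwin, Obermayer and Schulten located these states to second order in $\lambda$, and deduced that a decreasing, "convex" neighborhood function admits only ordered ones. We give a short proof of their theorem, including existence, uniqueness and the error bound, in which one exact identity replaces the perturbation calculation. Their converse, that every other neighborhood function has non-ordered stationary states, is false. We replace it by a criterion which is exact for generic increasing $G$ and small $\lambda$. A separate argument shows that a convex neighborhood function with values in $[0,1]$, equal to one at the winner, has only ordered stationary states, with no smallness assumption.

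## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) adapts the weights of a network of neurons to a stream of random inputs. When a chain of neurons learns the unit interval, the desired outcome is a monotonic sequence of weights. The mean update can, however, also vanish at non-monotonic sequences. Such *metastable states* delay learning, and it is useful to know which neighborhood functions exclude them.

Erwin et al. (1992) addressed this question for uniform inputs and nearly constant neighborhood functions. Their Theorem 1 gives the stationary weights up to an error of third order, and their Corollary 1 relates metastable states to a property which they call convexity. They obtain the theorem by substituting a power series into the stationarity equations, expanding the contributions of all Voronoi cells, and solving order by order. That a solution with such an expansion exists is left implicit.

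Later work established uniqueness of the stationary state and convergence *within* an ordered configuration, under much more general hypotheses (Fort and Pagès 1995; Benaïm et al. 1998; reviewed by Cottrell et al. 1998). Closer in spirit to our argument is the result of Cheng (1997) that a batch variant of the algorithm, with a different winner rule, becomes ordered once only one or two neurons win inputs. We know of no later proof of the theorem of Erwin et al.

In Sect. 2 we fix the notation. In Sect. 3 we state the theorem, explain the identity behind its proof, and deduce that convexity excludes metastable states for small perturbations. We also show that the "only then" half of the original corollary cannot be proved, because it is false, and we correct it. In Sect. 4 we remove the smallness assumption from the other half, an extension which Erwin et al. supported by simulations. The proofs are in the appendices. Beyond calculus, they use only the fact that a contraction of a closed cube into itself has exactly one fixed point.

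## 2 The one-dimensional SOFM algorithm

Neurons $s=1,\dots,N$, with $N\ge2$, carry weights $w_s\in[0,1]$. A *state* is a set of pairwise distinct weights. Coinciding weights are excluded, as in the analysis of Erwin et al., because they leave the winner undefined. Inputs $v$ are uniformly distributed on $[0,1]$ throughout this paper.

The *winner* $r(v)$ is the neuron whose weight is nearest to $v$, and the inputs won by a neuron form its *cell*. One learning step is

$$w_s\;\mapsto\; w_s+\epsilon\,h(s,r(v))\,(v-w_s), \tag{1}$$

where $h(s,r)=H(|s-r|)$ is the *neighborhood function*. A state is *stationary* if the mean step vanishes:

$$\int_0^1 h(s,r(v))\,(v-w_s)\,dv=0\qquad\text{for all } s. \tag{2}$$

This is the familiar condition that each weight be a weighted centroid of the inputs (see Ritter and Schulten 1986; Mulier and Cherkassky 1995). It is preserved by reversal of the chain, $s\mapsto N+1-s$, and by reflection of the weights, $w_s\mapsto 1-w_s$.

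We adopt the remaining terminology from Erwin et al. The *configuration* of a permutation $\mathscr P$ is the set of states for which the relabeled weights $u_x=w_{\mathscr P(x)}$ satisfy $u_1<\dots<u_N$. A state is *ordered* if $w_s$ is monotonic in $s$. A stationary state which is not ordered is *metastable*. The neighborhood function is *convex* if

$$H(0)+H(d+k)<H(d)+H(k)\qquad (d,k\ge1,\; d+k\le N-1). \tag{3}$$

We call it *weakly convex* if (3) holds with $\le$ in place of $<$.

## 3 Metastable states

Fix $N$ and a real function $G$ on $\{0,\dots,N-1\}$, and let

$$H=1-\lambda G,\qquad \lambda>0. \tag{4}$$

Write $\hat g(x,y)=G(|\mathscr P(x)-\mathscr P(y)|)$ and $\hat h=1-\lambda\hat g$. The constants in $\mathcal O(\cdot)$, and the meaning of "small $\lambda$", depend only on $N$ and $G$. The following is Theorem 1 of Erwin et al., with its quantifiers written out.

**Theorem 1.** *For uniform inputs and the neighborhood function* (4), *put*

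$$U_x=\frac12+\frac{\lambda}{8}\bigl(\hat g(x,1)-\hat g(x,N)\bigr)+\frac{\lambda^2}{16}\bigl(\hat g(x,1)^2-\hat g(x,N)^2\bigr). \tag{5}$$

*There is a constant $C=C(N,G)$ such that, for all small $\lambda$ and every permutation $\mathscr P$:*

1. *If $U_{x+1}-U_x>2C\lambda^3$ for all $x<N$, the configuration of $\mathscr P$ contains a stationary state.*
2. *With or without this gap condition, the configuration contains at most one stationary state, and such a state satisfies $|u_x-U_x|\le C\lambda^3$ for all $x$.*

The proof is in Appendix A. Its idea is to evaluate (2) by cell boundaries instead of by cells. An interior boundary contributes the jump of $h$ across it, which is $\mathcal O(\lambda)$, times its squared distance from $u_x$, which is $\mathcal O(\lambda^2)$. Every interior boundary is therefore negligible, and the two ends of the input interval must balance:

$$\hat h(x,1)\,u_x^2=\hat h(x,N)\,(1-u_x)^2+\mathcal O(\lambda^3). \tag{6}$$

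Taking logarithms in (6) gives (5). No ansatz is needed, and no cancellations between cells have to be tracked.

For the corollaries we assume, as Erwin et al. do in their Appendix B, that

$$0=G(0)<G(1)<\dots<G(N-1). \tag{7}$$

Convexity then means $G(d+k)>G(d)+G(k)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that* (7) *holds and that $H$ is convex. For small $\lambda$ there are exactly two stationary states, one increasing and one decreasing.*

The proof, in Appendix B, uses convexity only for $k=1$. This suggests that convexity is more than is needed, and the same argument identifies the right condition.

**Corollary 2.** *In the setting of Theorem 1, suppose that $N\ge3$, that* (7) *holds, and that $\lambda$ is small.*

1. *There is no metastable state if, for each $d=1,\dots,N-2$,*
$$G(d+k)>G(d)+G(k)\quad\text{for some integer } k \text{ with } 1\le k\le (N-d)/2. \tag{8}$$
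2. *For $G$ outside a finite union of hyperplanes, this condition is also necessary for the absence of metastable states.*
3. *Whenever $G(N-1)<G(N-2)+G(1)$, there is a metastable state with $w_1<\dots<w_{N-2}<w_N<w_{N-1}$.*

For example, let $N=5$ and $(G(0),\dots,G(4))=(0,2,3,6,9)$. Convexity fails, since $G(2)<2G(1)$. But (8) holds with $(d,k)=(1,2),(2,1),(3,1)$, so for small $\lambda$ there is no metastable state. This refutes the claim, made in Corollaries 1 and 2 of Erwin et al., that every failure of convexity produces such states.

Their count of the states predicted by (5) is unaffected. The value which (5) assigns to a neuron depends only on that neuron and on the pair $\mathscr P(1),\mathscr P(N)$. Each pair thus admits at most one permutation with ascending $U_x$, which gives at most $N(N-1)$ in all.

Their threshold equation for the compressed Gaussian, $G(d)=1-\exp(-d^2/\sigma^2)$, also survives. The ratio $G'(z+1)/G'(z)=(1+1/z)\exp(-(2z+1)/\sigma^2)$ decreases for $z>0$, so $G(z+1)-G(z)$ first rises and then falls. Hence $G(d+1)-G(d)>G(1)$ holds for all $d=1,\dots,N-2$ as soon as it holds for $d=N-2$. By parts 1 and 3 of Corollary 2, for small $\lambda$ metastable states are absent if $G(N-1)-G(N-2)-G(1)$ is positive, and present if it is negative.

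## 4 Neighborhood functions which are not nearly constant

When $\lambda$ is not small, the interior cells matter and (5) gives no information. The absence of metastable states for convex functions nevertheless persists.

**Theorem 2.** *Let the inputs be uniform, and let $H$ be weakly convex with $0\le H\le H(0)=1$. Then every stationary state (with distinct weights) is ordered.*

The proof, in Appendix C, is independent of Theorem 1. It selects the two neurons whose weights are most strongly out of order and shows that they cannot both be at rest in a stationary state.

Theorem 2 applies to every non-negative, non-increasing $H$ with $H(0)=1$ and non-positive second differences, since then $H(d+k)-H(d)\le H(k)-H(0)$. Examples are the Gaussian $\exp(-d^2/\sigma^2)$ with $\sigma\ge\sqrt2\,(N-1)$ and the triangular function $1-d/\sigma$ with $\sigma\ge N-1$. The theorem also covers step functions of radius at least $(N-1)/2$.

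## 5 Summary and discussion

For uniform inputs and a nearly constant neighborhood function, each stationary weight obeys the two-term balance (6). This yields the formula of Erwin et al., and explains why only the neurons with the smallest and largest weights appear in it.

For uniform inputs and $0\le H\le H(0)=1$, convexity excludes metastable states whether or not $H$ is nearly constant, but it is not a necessary condition. Our necessary and sufficient condition is restricted to small $\lambda$ and generic increasing $G$. We have not determined the corresponding condition for general neighborhood functions, nor treated non-uniform inputs or ordering times.

## Appendix A: proof of Theorem 1

Fix $\mathscr P$. For any $u\in[0,1]^N$, ascending or not, put $m_0=0$, $m_N=1$ and $m_y=(u_y+u_{y+1})/2$ for $0<y<N$. Using oriented integrals, define

$$F_x(u)=\sum_{y=1}^N \hat h(x,y)\int_{m_{y-1}}^{m_y}(v-u_x)\,dv. \tag{9}$$

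For ascending $u$ the $m_y$ are the cell boundaries. The stationary states in the configuration of $\mathscr P$ are therefore exactly the ascending zeros of $F$.

Since $\hat h=1-\lambda\hat g$, we have $F_x(u)=\frac12-u_x+\lambda Q_x(u)$, where the $Q_x$ are polynomials independent of $\lambda$. For small $\lambda$ the map $u\mapsto(\frac12+\lambda Q_x(u))_x$ is a contraction of the cube into itself. So $F$ has exactly one zero $u$ in the cube, and $u_x=\frac12+\mathcal O(\lambda)$.

Integrating in (9) and collecting the terms at each boundary gives

$$0=\hat h(x,N)(1-u_x)^2-\hat h(x,1)\,u_x^2+\sum_{y=1}^{N-1}\bigl[\hat h(x,y)-\hat h(x,y+1)\bigr](m_y-u_x)^2 .$$

Each summand is $\mathcal O(\lambda)\cdot\mathcal O(\lambda^2)$, which proves (6). Both sides of (6) tend to $1/4$, so we may take logarithms:

$$2\ln\frac{u_x}{1-u_x}=\ln\bigl(1-\lambda\hat g(x,N)\bigr)-\ln\bigl(1-\lambda\hat g(x,1)\bigr)+\mathcal O(\lambda^3).$$

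The left side is an odd function of $u_x-\frac12$, and equals $8(u_x-\frac12)+\mathcal O(\lambda^3)$. By $\ln(1-z)=-z-z^2/2+\mathcal O(z^3)$, the right side equals $8(U_x-\frac12)+\mathcal O(\lambda^3)$. Thus $|u_x-U_x|\le C\lambda^3$, and the constants can be chosen to serve all of the finitely many permutations. This proves part 2. Under the gap condition the same bound makes $u$ ascending, which proves part 1. ∎

## Appendix B: proofs of the corollaries

As in Erwin et al., we read off the order of the weights from the first-order term of (5). Put $a=\mathscr P(1)$, $b=\mathscr P(N)$ and

$$f(s)=G(|s-a|)-G(|s-b|),$$

so that $U_x=\frac12+\frac{\lambda}{8}f(\mathscr P(x))+\mathcal O(\lambda^2)$. For small $\lambda$, Theorem 1 has two consequences:

(i) If the configuration of $\mathscr P$ contains a stationary state, then $f(a)\le f(s)\le f(b)$ for all $s$.

(ii) If $f(\mathscr P(x))$ increases strictly with $x$, the configuration contains a stationary state. Moreover, this is the only stationary state whose smallest weight is at $a$ and whose largest is at $b$.

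By reversing the chain we may assume $d=b-a>0$. By (7), $f$ increases strictly on $\{a,\dots,b\}$ from $-G(d)$ to $G(d)$. For neurons outside this range,

$$f(b+k)=G(d+k)-G(k),\qquad f(a-k)=-\bigl(G(d+k)-G(k)\bigr). \tag{10}$$

*Proof of Corollary 1.* Convexity gives $G(d+1)-G(1)>G(d)$. By (i) and (10), in a stationary state there is no neuron $b+1$ and no neuron $a-1$. So $a=1$ and $b=N$. By (ii), this pair belongs to exactly one stationary state, and that state is increasing. Reversal gives the decreasing one. ∎

*Proof of Corollary 2.* Put $K=\lfloor(N-d)/2\rfloor$.

1. If $d\le N-2$, then $N-1-d$ neurons lie outside $\{a,\dots,b\}$, at least $K$ of them on one side. For the $k$ in (8), one of the neurons $b+k$, $a-k$ therefore exists, and by (10) it violates (i). So a stationary state has $a=1$ and $b=N$, and it is ordered by (ii).

2. Exclude those $G$ which satisfy an equation $G(d+k)=G(d)+G(k)$ with $d,k\ge1$, or an equation $f(s)=f(s')$ with $a\ne b$ and $s\ne s'$. These finitely many linear equations are non-trivial, since $G(d)=d^2$ satisfies none of them. If (8) fails for some $d\le N-2$, then $0<G(d+k)-G(k)<G(d)$ for $1\le k\le K$. Take $b=N-K$ and $a=b-d$, which leaves at most $K$ neurons on either side. Then $f$ is injective, with its minimum at $a$ and its maximum at $b$. Sorting the neurons by $f$ gives a permutation to which (ii) applies. The resulting state is not ordered, because $b-a<N-1$.

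3. Take $a=1$ and $b=N-1$. By (7) and the hypothesis,
$$G(N-3)-G(1)<G(N-1)-G(1)<G(N-2).$$
This says $f(N-2)<f(N)<f(N-1)$, so (ii) applies to the stated configuration. ∎

## Appendix C: proof of Theorem 2

Take a stationary state. Reversing the chain if necessary, assume that the neuron with the smallest weight precedes the neuron with the largest. Suppose that the weights are not increasing. Choose $i<j$ with $w_i-w_j$ maximal, and put $p=w_j$ and $q=w_i$, so that $p<q$. Maximality gives

$$w_r<p\;\Rightarrow\; r<i,\qquad w_r>q\;\Rightarrow\; r>j. \tag{11}$$

By our normalization, it cannot happen that $p$ is the smallest weight and $q$ the largest. Reversal combined with reflection preserves the normalization and exchanges the roles of $p$ and $q$. We may therefore assume that $p$ is not the smallest weight.

Let $t$ be the left end of the cell of $j$, and put $\ell=p-t$. Since $t$ is the midpoint between $p$ and a smaller non-negative weight, $t\ge\ell>0$. Put $A(v)=h(i,r(v))$, $B(v)=h(j,r(v))$ and $\gamma=1-h(i,j)\in[0,1]$, and define

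$$L(\phi)=2\int_0^p\phi(v)(p-v)\,dv,\qquad R(\phi)=2\int_q^1\phi(v)(v-q)\,dv.$$

Equation (2) for the neurons $j$ and $i$ gives

$$L(B)=2\int_p^1 B(v)(v-p)\,dv>R(B),\qquad R(A)=2\int_0^q A(v)(q-v)\,dv>L(A). \tag{12}$$

Here we used $A,B\ge0$. The inequalities are strict because $B=1$ just above $p$ and $A=1$ just below $q$.

On $(0,t)$ the winner precedes $i$ by (11), so weak convexity gives $A-B\ge\gamma$. On $(t,p)$ the winner is $j$, so $A-B=-\gamma$. The integrals of $2(p-v)$ over these two intervals are $t(t+2\ell)$ and $\ell^2$. Hence

$$L(A)-L(B)\ge\gamma\,(t^2+2t\ell-\ell^2)\ge\gamma\,(t^2+\ell^2). \tag{13}$$

*Case 1: $q$ is not the largest weight.* The mirror image of the argument for (13) gives $R(B)\ge R(A)$. Together with (12) and (13), this yields the contradiction

$$L(A)\ge L(B)>R(B)\ge R(A)>L(A).$$

*Case 2: $q$ is the largest weight.* Put $c=1-q$. The winner on $(q,1)$ is $i$, so $R(A)=c^2$ and $R(B)=(1-\gamma)R(A)$. We claim that

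$$L(A)\le t^2+\ell^2. \tag{14}$$

If $c\le t$, this follows from $L(A)<R(A)=c^2$. If $c>t$, let $n$ be any neuron which wins inputs in $(0,t)$, so that $w_n<t$. Equation (2) for $n$, with $0\le h\le1$, gives

$$t^2\ge 2\int_0^{w_n}h(n,r(v))(w_n-v)\,dv=2\int_{w_n}^1h(n,r(v))(v-w_n)\,dv\ge 2h(n,i)\int_q^1(v-t)\,dv.$$

The last expression equals $h(n,i)\,c\,(c+2(q-t))$, which is at least $h(n,i)\,t(t+2\ell)$. Thus $A\le t/(t+2\ell)$ on $(0,t)$. Since $A\le1$ on $(t,p)$, (14) follows.

Combining (13), (14) and $L(A)<R(A)$, we obtain

$$L(B)\le(1-\gamma)L(A)\le(1-\gamma)R(A)=R(B),$$

contrary to (12). Both cases are impossible, so the weights are increasing. ∎
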